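# The Rate of Convergence of the Convex Simplex Method

Claude

*Autonomous unpublished manuscript*

Zangwill's convex simplex method selects the variable to be decreased by the product of its relative cost and its value. This paper determines the effect of that product on the speed of the method. The objective function is assumed strongly convex with a Lipschitz gradient, and the run is assumed not to cycle. If the Kuhn-Tucker multipliers are unique, and in particular if the constraints are nondegenerate, $O(\log^2(1/\epsilon))$ iterations give accuracy $\epsilon$. The exponent 2 cannot be lowered: on a nondegenerate $2\times4$ least-squares transportation problem the error at iteration $k$ is $\exp(-\sqrt{8k\ln2\,\ln3})$ up to constant factors. Under arbitrary degeneracy $O(\log^{q+1}(1/\epsilon))$ iterations suffice, where $q$ is the number of variables at which strict complementarity fails. By contrast, the unweighted criterion that Zangwill considered and set aside converges linearly under arbitrary degeneracy. The constants depend on the problem and the run.

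## Background

The convex simplex method [8], abbreviated CSM, changes one nonbasic variable at a time and treats the two directions of change differently. A candidate for increase is rated by $-c_i$, where $c_i$ is its relative cost. A candidate for decrease is rated by $c_ix_i$. In his Remark a) Zangwill considers rating the latter by $c_i$ alone, over the variables with $x_i>0$. He keeps the factor $x_i$ chiefly because his proof needs ratings that pass to the limit. We ask what this factor does to the rate of convergence.

No rate is given in [8]. The textbook account of the method's speed [4] views it as coordinate descent in the nonbasic variables, which suggests a linear rate. Results on related methods suggest the same. Luo and Tseng [5] proved linear convergence of coordinate descent with bounds. Karimireddy, Koloskova, Stich and Jaggi [2] proved it for the three greedy criteria of Nutini et al. [6] on a box. Ramesh et al. [7] treat greedy updates under one summation constraint. Lacoste-Julien and Jaggi [3] obtained linear rates for several Frank-Wolfe variants on polytopes. None of these methods uses Zangwill's criterion or a changing tableau.

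We show that the CSM is not linearly convergent, and we find its exact worst-case order when the multipliers are unique. We know of no earlier determination of this order, and of no polylogarithmic bound for the CSM under degeneracy.

Two devices are adapted from earlier work. The counting in Lemma 1(c) is like that used for swap steps in [3]. The induction in Lemma 4 is in the spirit of the analysis of unrestricted products of projections by Güntürk and Thao [1]. Their relaxation parameters are bounded away from zero, whereas a step of the CSM may be cut arbitrarily short by a constraint. Lemma 2 handles such steps.

## Overview of the Results

Suppose that a variable and its relative cost both vanish at the optimum, and that both are currently of size $u$. Its rating for decrease is then $u^2$. It must wait until the other variables have been adjusted to accuracy $u^2$, which takes about $\log(1/u)$ iterations. When it is finally decreased, it disturbs them by an amount of order $u$, and the adjustment begins again. Each new digit thus costs more than the last, and $d$ digits cost about $d^2$ iterations. Theorem 4 exhibits this behavior.

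The harder task is to show that pivoting, and the interaction of several such variables, cannot make matters much worse. Theorem 1 gives a polylogarithmic bound under arbitrary degeneracy. Theorem 2 gives the exponent 2 when the multipliers are unique, however many such variables there are. Theorem 3 shows that the slowdown disappears when the factor $x_i$ is removed.

## Mathematical Statement of the Algorithm

The problem is

$$\text{(P)}\qquad \text{Min } f(x)\quad\text{subject to}\quad Ax=b,\quad x\ge0,$$

where $A$ is $m\times n$ of rank $m$, and $f$ is convex and continuously differentiable. A prime denotes transpose. The method starts at a basic feasible solution $x^1$. Let $\Omega$ be the set of feasible $x$ with $f(x)\le f(x^1)$.

**Assumption S.** There are $\mu,L>0$ such that, for all $x,y\in\Omega$,

$$f(y)\ge f(x)+\nabla f(x)'(y-x)+\tfrac\mu2\|y-x\|^2,\qquad \|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|.$$

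Thus $\Omega$ is compact and convex, and there is a unique optimal point $x^*$.

Given a basis and a nonbasic index $i$, let $d^i$ be the solution of $Ad=0$ whose $i$th component is 1 and whose other nonbasic components are 0. The relative cost is $c_i=\nabla f(x)'d^i$, and $c_i=0$ for basic $i$. The vector $c$ differs from $\nabla f(x)$ by a combination of the rows of $A$. Let $\mathcal D$ be the finite set of all vectors $\pm d^i$, over all bases.

### The Algorithmic Procedure

At iteration $k$ the point $x^k$ and a basis $B_k$ are given. Ties are broken arbitrarily.

*Step 1.* Calculate the relative cost vector $c^k$ and

$$\sigma_k=\max\{\max_i(-c_i^k),\ \max_i c_i^kx_i^k\}.\tag{1}$$

If $\sigma_k=0$, terminate.

*Step 2.* Select an index $s$ attaining (1). The variable $x_s$ is increased if $c_s^k<0$ and decreased if $c_s^k>0$. Let $p^k=\pm d^s$ be the corresponding direction, and put $\gamma_k=|c_s^k|=-\nabla f(x^k)'p^k$.

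*Step 3.* Let $x^{k+1}=x^k+\Delta_kp^k$ minimize $f$ over the feasible points with $\Delta_k\ge0$. Call the step *blocked* if $\Delta_k$ is the largest feasible value, and *free* otherwise. A free step keeps the basis. At a blocked step, either $x_s$ replaces in the basis a blocking variable, which is now zero, or $x_s$ itself has fallen to zero.

We call (1) the *weighted criterion*. For comparison put

$$\pi_k=\max_i|\min\{c_i^k,x_i^k\}|.$$

Call a criterion *admissible* if it increases a variable with $c_s^k<0$, or decreases a positive variable with $c_s^k>0$, and always has $\gamma_k\ge\kappa\pi_k$ for a fixed $\kappa>0$. The *unweighted criterion*, (35) of [8], replaces the second maximum in (1) by $\max\{c_i^k: x_i^k>0\}$. It is admissible with $\kappa=1$.

### The Anti-Cycling Assumption

As in [8], we assume that no pair $(x^k,B_k)$ recurs. This is needed only for the run under study. It and Assumption S are in force throughout.

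We consider only infinite runs. Put $e_k=f(x^k)-f(x^*)$. For $0<\epsilon\le\frac12$, let $k(\epsilon)$ be the number of iterations with $e_k>\epsilon$, and put $J=\log_2(1/\epsilon)$.

We write $X\lesssim Y$ for $X\le CY$, where $C$ may depend on the problem and the run, but not on $\epsilon$ or on the iterations considered. We write $X\asymp Y$ if also $Y\lesssim X$. The letter $\theta$ denotes various constants in $(0,1)$.

**Lemma 1.** Under the weighted criterion or an admissible criterion:

(a) $\Delta_k\lesssim\gamma_k$ and $\Delta_k^2\lesssim e_k-e_{k+1}$. At a free step, $\Delta_k\asymp\gamma_k$.

(b) $\|c^{k+1}-c^k\|\lesssim\gamma_k$.

(c) Any $3^n$ consecutive steps include a free step.

(d) $\|x^k-x^*\|^2\lesssim e_k\lesssim\sigma_k\lesssim\gamma_k$, and $e_k\to0$.

*Proof.* (a) Let $\psi(t)=f(x^k+tp^k)$. Then $\psi'(0)=-\gamma_k$ and $\psi'(\Delta_k)\le0$, with equality at a free step. By Assumption S, $\psi'(\Delta_k)-\psi'(0)\asymp\Delta_k$ and $\psi(0)-\psi(\Delta_k)\ge\mu\Delta_k^2/2$.

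(b) The move changes the relative costs in the old tableau by $O(\Delta_k)$. A pivot then subtracts a tableau row, divided by the pivot element and multiplied by the current relative cost of $x_s$. That cost has absolute value $|\psi'(\Delta_k)|\le\gamma_k$. There are finitely many tableaux.

(c) During a succession of blocked steps each variable is basic, or nonbasic at zero, or nonbasic at the value it had when the succession began. These data determine the pair $(x,B)$. At most $3^n$ pairs can therefore occur, and none recurs.

(d) The first inequality follows from Assumption S and the optimality of $x^*$. By convexity,

$$e_k\le(c^k)'(x^k-x^*)=\sum_ic_i^kx_i^k+\sum_i(-c_i^k)x_i^*\lesssim\sigma_k.$$

Since $x^k$ and $c^k$ are bounded, $\sigma_k\lesssim\gamma_k$ under the weighted criterion, and $\sigma_k\lesssim\pi_k\lesssim\gamma_k$ under an admissible one. By (a), $\gamma_k\to0$ along the free steps. These are infinite in number and $e_k$ is monotonic, so $e_k\to0$. Q.E.D.

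## Proofs of the Rates

A *multiplier vector* is a vector $c^*=\nabla f(x^*)-A'y\ge0$ with $(c^*)'x^*=0$. It is unique if the columns of $A$ belonging to the positive components of $x^*$ have rank $m$. This is so whenever all basic feasible solutions are nondegenerate.

Call the variable $x_i$

- *interior* if $x_i^*>0$;
- *strong* if $c_i^*>0$ for some multiplier vector;
- *weak* otherwise.

Let $q$ be the number of weak variables. Thus $q=0$ means that strict complementarity holds for some multiplier vector. For every multiplier vector,

$$(c^*)'x^k=\nabla f(x^*)'(x^k-x^*)\le e_k.\tag{2}$$

Hence $x_i^k\lesssim e_k$ for every strong variable.

Until further notice the criterion is the weighted one. Discarding finitely many iterations, we may suppose that $x_i^k\ge x_i^*/2$ for all interior variables. Then

$$\rho_k:=\max\{\max_i(-c_i^k),\ \max_{i\text{ interior}}|c_i^k|\}\lesssim\sigma_k\lesssim\gamma_k.\tag{3}$$

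A *retreat* is a step in which a weak variable is selected for decrease. At a retreat $\gamma_kx_s^k=\sigma_k\gtrsim e_k$, while $x_s^k\lesssim\sqrt{e_k}$. Therefore $\gamma_k\gtrsim\sqrt{e_k}$, and Lemma 1(a) gives

$$\Delta_k^2\gtrsim e_k\quad\text{and}\quad e_{k+1}\le\theta e_k\qquad\text{at a free retreat.}\tag{4}$$

A *window* is a finite set of consecutive steps. For a window $I$, let $\Lambda(I)$ be the sum of $\Delta_k$, and $Q(I)$ the sum of $\Delta_k^2$, over its free steps. Let $Q_k$ be the sum of $\Delta_l^2$ over all free steps $l\ge k$. By Lemma 1,

$$Q_k\lesssim e_k,\qquad\text{and}\qquad\Delta_k\gtrsim e_k\ \text{ at a free step.}\tag{5}$$

Step $k$ *resets* a weak variable if that variable is basic or zero at iteration $k+1$. A variable that is basic at iteration $k$, or is selected in a blocked step $k$, is reset by that step. Two facts follow.

**(R1)** If a weak variable is reset in $I=\{a,\dots,h-1\}$ and is nonbasic at iteration $h$, its value there is at most $\Lambda(I)$. Indeed, just after its last reset it is nonbasic at zero, and only free steps change it afterwards.

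**(R2)** If $I$ contains no free retreat, a weak variable that is not reset in $I$ is nonbasic and nondecreasing throughout $I$.

The three theorems below rest on Lemmas 2–6, which follow them and do not depend on them.

**Theorem 1.** Under the weighted criterion, $k(\epsilon)\lesssim J^{q+1}$.

*Proof.* Cut the steps with $e_k>\epsilon$ into successive blocks and a remainder. Each block is the shortest window that ends in a free step and either resets all $q$ weak variables or ends in a retreat.

Consider a block up to its next-to-last free step, or the remainder up to its last free step. This part is either empty, or has no free retreat and resets fewer than $q$ variables. By Lemma 4, each block and the remainder therefore have $O(J^q)$ free steps, and each block $I$ satisfies $\Lambda(I)^2\lesssim Q(I)$.

Let $a$ be the last step of a block $I$. If it is a retreat, then $Q_a\lesssim\Delta_a^2\le Q(I)$ by (4) and (5). Otherwise all weak variables are reset in $I$. Lemma 3 then applies for every $h$ and gives $Q_a\lesssim\Lambda(I)^2\lesssim Q(I)$.

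In either case $Q_k$ is multiplied by at most $\theta$ across the block. By (5), $\epsilon^2\lesssim Q_k\lesssim1$ at the start of every block, so there are $O(J)$ blocks. Lemma 1(c) completes the proof. Q.E.D.

**Theorem 2.** Suppose that the multiplier vector is unique or, more generally, that all strong variables are zero from some iteration on. Then under the weighted criterion $k(\epsilon)\lesssim J^2$. Equivalently, $e_k\lesssim\exp(-\beta\sqrt k)$ for some $\beta>0$.

*Proof.* By Lemma 5 we may discard finitely many further iterations and suppose that

$$\text{all strong variables are zero, and }\ \gamma_k\lesssim\sqrt{e_k}.\tag{6}$$

Let $I$ be a window without retreats in which $e_k>\epsilon$. For $k\in I$ let $G_k$ be the sum of $\gamma_l$ over $l\in I$, $l\ge k$. Lemma 6 gives $G_k\lesssim\gamma_k$, so $G_{k+1}=G_k-\gamma_k\le\theta G_k$. Since $\epsilon\lesssim\gamma_k\lesssim1$, the window has $O(J)$ steps.

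It remains to show that there are $O(J)$ retreats with $e_k>\epsilon$. Take any $q+1$ successive retreats. If one of them is free, (4) reduces the error by a factor $\theta$.

Otherwise two of them, at steps $a<h$, select the same variable $x_s$, and step $a$ resets it. The window $I=\{a,\dots,h-1\}$ has no free retreat. From $\gamma_hx_s^h=\sigma_h\gtrsim e_h$ and (6) we get $(x_s^h)^2\gtrsim e_h$. Now (R1), Lemma 4 and Lemma 1(a) give

$$e_h\lesssim(x_s^h)^2\le\Lambda(I)^2\lesssim Q(I)\lesssim e_a-e_h.$$

Thus $e_h\le\theta e_a$ in this case too. Q.E.D.

**Theorem 3.** Under any admissible criterion, and in particular under the unweighted criterion, $k(\epsilon)\lesssim J$. No nondegeneracy or complementarity condition is required.

*Proof.* Let $a$ be a free step. For each $i$, either $|c_i^a|\le\pi_a$, or $c_i^a>0$ and $x_i^a\le\pi_a$. Lemma 2 therefore applies with $\lambda=\pi_a$ and every $h$. It gives

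$$Q_a\lesssim\pi_a^2\lesssim\gamma_a^2\lesssim\Delta_a^2.$$

Hence $Q_{a+1}\le\theta Q_a$ at every free step. Also $e_a^2\lesssim\Delta_a^2\le Q_a$ by Lemma 1. The result follows from Lemma 1(c). Q.E.D.

The next lemma is the main tool. It holds under either kind of criterion and allows any number of changes of basis.

**Lemma 2.** Let $a<h$ and $\lambda>0$. Suppose that each index $i$ nonbasic at iteration $a$ satisfies one of the following:

(i) $|c_i^a|\le\lambda$;

(ii) $c_i^a>0$, and $x_i^k\ge x_i^a-\lambda$ for $a\le k\le h$.

Then $\sum_{k=a}^{h-1}\Delta_k^2\lesssim\lambda^2$.

*Proof.* Put $g=\nabla f(x^a)$ and $D=\max_{d\in\mathcal D}\|d\|$. Let $K>1$ be a constant to be fixed below. The constants $C_1,C_2,C_3$ will depend only on $A,\mu,L$, and not on $K$.

*Separating the directions.* For some $\tau=K^j\lambda$ with $0\le j\le|\mathcal D|$, none of the numbers $|g'd|$, $d\in\mathcal D$, lies in $(\tau,K\tau]$. Call $d$ *flat* if $|g'd|\le\tau$, and *steep* otherwise.

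Write $g=u+v$, where $v$ lies in the span of the flat directions and $u$ is orthogonal to it. Since $|v'd|\le\tau$ for flat $d$, and $\mathcal D$ has finitely many subsets, $\|v\|\le C_1\tau$. Take $K>C_1D$. Then $u'd=0$ for flat $d$, and $u'd$ has the sign of $g'd$ for steep $d$.

For each pattern of signs that a linear form can take on $\mathcal D$, fix in advance one such form whose nonzero values on $\mathcal D$ have absolute value at least 1. Let $\ell$ be the form with the pattern of $u$.

In the basis $B_a$,

$$x^k-x^a=\sum_{i\text{ nonbasic}}(x_i^k-x_i^a)d^i,\qquad g'd^i=c_i^a.$$

If $d^i$ is flat, then $\ell'd^i=0$. If it is steep, then (ii) holds and $\ell'd^i>0$. Consequently

$$\ell'(x^a-x)\le C_2\lambda\tag{7}$$

at every point $x$ of the polygonal path $x^a,\dots,x^h$.

*Bounding the steep steps.* Follow this path until it ends or first reaches the distance $R_0=K\tau/(LD)$ from $x^a$. Call this portion $\Gamma$, and let $R\le R_0$ be its greatest distance from $x^a$.

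On $\Gamma$ we have $|\nabla f(x)'d-g'd|\le K\tau$ for every $d\in\mathcal D$. A steep direction used on $\Gamma$ is a descent direction where it is used. It therefore has $g'p^k<0$, and so $\ell'p^k\le-1$. By (7), the lengths $\Delta_k$ of the steep steps on $\Gamma$, the last possibly truncated, total at most $C_2\lambda\le C_2\tau$.

*Bounding the flat steps.* Define

$$\varphi(x)=f(x)-f(x^a)-u'(x-x^a).$$

Then $\nabla\varphi(x^a)=v$, so $\|\nabla\varphi\|\le C_1\tau+LR$ on $\Gamma$. Assumption S gives

$$\varphi(x)\ge\tfrac\mu2\|x-x^a\|^2-C_1\tau\|x-x^a\|\ge-C_1^2\tau^2/(2\mu).\tag{8}$$

Along a flat step $\varphi$ changes exactly as $f$ does, and so does not increase. The steep steps together raise it by at most $C_2D\tau(C_1\tau+LR)$. At the farthest point of $\Gamma$, (8) yields

$$\tfrac\mu2R^2-C_1\tau R\le C_2D\tau(C_1\tau+LR).$$

Hence $R\le C_3\tau$. Take also $K>C_3LD$. Then $R<R_0$, so $\Gamma$ is the whole path.

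The total rise of $\varphi$ is now $O(\tau^2)$. By (8) its total fall on the flat steps is also $O(\tau^2)$, and each flat step lowers it by at least $\mu\Delta_k^2/2$. The steep steps contribute at most $(C_2\lambda)^2$ to $\sum\Delta_k^2$. Finally, $\tau\le K^{|\mathcal D|}\lambda$. Q.E.D.

The remaining lemmas concern the weighted criterion.

**Lemma 3.** Let the last step $a$ of a window $I$ be free and not a retreat, and let $h>a$. Suppose that every weak variable not reset in $I$ is nondecreasing from iteration $a$ to iteration $h$. Then $\sum_{k=a}^{h-1}\Delta_k^2\lesssim\Lambda(I)^2$.

*Proof.* We verify the hypothesis of Lemma 2 with $\lambda=C\Lambda(I)$, for a large constant $C$. Both $\rho_a$ and $e_a$ are $O(\gamma_a)$, and $\gamma_a\lesssim\Delta_a\le\Lambda(I)$. Thus (i) holds for the interior variables and for all variables with $c_i^a\le0$.

Any other nonbasic variable has $c_i^a>0$ and satisfies (ii), for one of three reasons.

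- If it is strong, then $x_i^a\lesssim e_a$ by (2).
- If it is weak and reset in $I$, then $x_i^a\le x_i^{a+1}\le\Lambda(I)$ by (R1), since step $a$ neither pivots nor decreases it.
- If it is weak and not reset in $I$, it is nondecreasing by hypothesis.

Q.E.D.

**Lemma 4.** Let $I$ be a window without free retreats in which at most $\nu\le q$ weak variables are reset. Then $\Lambda(I)^2\lesssim Q(I)$. If $e_k>\epsilon$ throughout $I$, then $I$ has $O(J^{\nu+1})$ free steps.

*Proof.* We use induction on $\nu$, and may suppose that the set $S$ of variables reset in $I$ has exactly $\nu$ members. Cut $I$ into successive blocks $I_1,\dots,I_r$ and a remainder $I_{r+1}$. Each block is the shortest window that ends in a free step and resets all of $S$.

If $\nu=0$, each block has one free step and the remainder has none. If $\nu>0$, fewer than $\nu$ variables are reset in a block up to its next-to-last free step, and in the remainder up to its last free step. In both cases, using the induction hypothesis in the second, we obtain

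$$\Lambda(I_j)^2\lesssim Q(I_j)\qquad(1\le j\le r+1),\tag{9}$$

and each $I_j$ has $O(J^\nu)$ free steps when $e_k>\epsilon$ throughout.

Put $U_j=Q(I_j)+\dots+Q(I_{r+1})$. By (R2), the weak variables outside $S$ are nondecreasing throughout $I$. For $j\le r$, Lemma 3 and (9) therefore give

$$U_{j+1}\lesssim\Lambda(I_j)^2\lesssim Q(I_j)=U_j-U_{j+1}.$$

Hence $U_{j+1}\le\theta U_j$, and

$$\Lambda(I)\lesssim\sum_j\sqrt{U_j}\lesssim\sqrt{U_1}=\sqrt{Q(I)}.$$

If $e_k>\epsilon$ throughout and $r\ge1$, then (5) gives $U_r\gtrsim\epsilon^2$ and $U_1\lesssim1$. Thus $r\lesssim J$. Q.E.D.

**Lemma 5.** Under either hypothesis of Theorem 2, (6) holds for all large $k$.

*Proof.* Let $c^B$ be the relative cost vector at $x^*$ for the basis $B$. Then $\|c^k-c^{B_k}\|\lesssim\sqrt{e_k}$. Along the free steps $\sigma_k\to0$, and there are finitely many bases. Hence $c^{B_k}$ is a multiplier vector at every sufficiently late free step.

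We first show that the strong variables vanish at all late free steps. Only the case of a unique multiplier vector needs proof. In that case, at late free steps, every strong variable has a relative cost bounded away from zero. It is therefore nonbasic, and it is not selected, since $\gamma_k\to0$ along these steps.

A blocked step never creates a positive nonbasic variable. So the set of strong variables that are nonbasic and positive can eventually only shrink, and it becomes constant. A member of the final set is never selected again, because the step would be blocked and would remove it. It thus keeps a fixed positive value, contrary to $x^k\to x^*$. The final set is therefore empty, as required.

Now suppose that at a late iteration $k$ the vector $c^{B_k}$ is a multiplier vector and all strong variables vanish. If $c_i^{B_k}>0$, then $x_i$ is strong, $x_i^k=0$ and $c_i^k>0$, so $x_i$ is not selected. Hence the selected index has $c_s^{B_k}=0$, and this has three consequences.

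- We have $\gamma_k=|c_s^k-c_s^{B_k}|\lesssim\sqrt{e_k}$.
- A pivot on column $s$ leaves $c^{B_k}$ unchanged.
- We have $\nabla f(x^*)'p^k=0$. By the equality in (2), $(c^*)'x^{k+1}=(c^*)'x^k=0$ for every multiplier vector, so the strong variables still vanish.

Induction from a late free step completes the proof. Q.E.D.

**Lemma 6.** Suppose that the strong variables are zero throughout the run. If a window $I$ begins with step $a$ and contains no retreat, then $\sum_{k\in I}\gamma_k\lesssim\gamma_a$.

*Proof.* Each step of $I$ is an increase, or a decrease of an interior variable, so $\gamma_k\le\rho_k$. By Lemma 1(b) and (3), successive steps of $I$ satisfy

$$\gamma_{k+1}\le\rho_{k+1}\le\rho_k+O(\gamma_k)\lesssim\gamma_k.$$

Every step of $I$ is within $3^n$ steps after step $a$ or after a free step of $I$. Lemmas 1(a) and 4 thus give, for any initial part $I'$ of $I$,

$$\sum_{k\in I'}\gamma_k\lesssim\gamma_a+\Lambda(I')\lesssim\gamma_a+\sqrt{Q(I')}.\tag{10}$$

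Let $K$ be a large constant. Choose $\tau=K^j\rho_a$, with $0\le j\le n$, so that no $c_i^a$ lies in $(\tau,K\tau]$. Let $H=\{i:c_i^a>K\tau\}$. The variables in $H$ are nonbasic and not interior, and all others have $|c_i^a|\le\tau$.

Let $I'=\{a,\dots,h-1\}$ be the longest initial part of $I$ in which no member of $H$ is selected. The members of $H$ are constant up to iteration $h$, so Lemma 2 gives $Q(I')\lesssim\tau^2$. By (10) and Lemma 1(b),

$$\sum_{k\in I'}\gamma_k\lesssim\tau,\qquad\|c^h-c^a\|\lesssim\tau,$$

with constants independent of $K$. For $K$ large enough, therefore, $c_i^h>0$ for all $i\in H$.

If step $h$ belonged to $I$, it would decrease a member of $H$. That variable has a positive value and is not interior, so it is weak, and the step would be a retreat. Hence $I'=I$. Finally, $\tau\le K^n\rho_a\lesssim\gamma_a$. Q.E.D.

## Some Remarks

a) Continuous ratings and a linear rate are compatible. Rate a candidate for decrease by $\min\{c_i,x_i\}$ instead of $c_ix_i$. This rating is continuous, as Zangwill wished, and the criterion is admissible, so Theorem 3 applies. It is the product form that causes the loss. By Theorem 4, no continuous strictly increasing weight vanishing at zero removes it.

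b) By Theorem 1, the weighted criterion converges linearly under strict complementarity, even at a degenerate optimum. Its worst-case exponent is exactly 2 when $q=1$. It is also exactly 2 over the class of problems with unique multipliers. We do not know whether the exponent can exceed 2 when $q\ge2$ and the multipliers are not unique. There only the bound $q+1$ is proved.

c) The theorems concern the dependence on $\epsilon$. Their constants involve the number of tableaux, and no polynomial dependence on $n$ is claimed.

## An Example

We treat a slightly more general criterion, in which $c_ix_i$ in (1) is replaced by $c_iw(x_i)$. Here $w$ is continuous and strictly increasing, with $w(0)=0$. Fix $0<\delta\le1/100$ with $w(20\delta)<1/3$. For Zangwill's criterion $w(t)=t$, and we take $\delta=1/100$.

Let $x^*$ be the following table.

| | column 1 | column 2 | column 3 | column 4 | sum |
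|---|---|---|---|---|---|
| row 1 | $1$ | $1$ | $0$ | $1$ | $3$ |
| row 2 | $16\delta$ | $8\delta$ | $2$ | $1$ | $3+24\delta$ |
| sum | $1+16\delta$ | $1+8\delta$ | $2$ | $2$ | |

The problem is to minimize $f(x)=\frac14\|x-x^*\|^2$ over the nonnegative tables with these row and column sums, one redundant equation being dropped. No subset of the column sums adds to 3, so every basic feasible solution is nondegenerate. The unique multiplier vector is zero, and $x_{13}$ is the only weak variable. Start at the basic feasible solution whose nonbasic variables are $x_{21},x_{22},x_{13}$.

**Theorem 4.** For any tie-breaking, this run is infinite, does not cycle, and converges to $x^*$, with $e_k^{1/k}\to1$. For $w(t)=t$,

$$e_k\asymp\exp\left(-\sqrt{8k\ln2\,\ln3}\right),\qquad k(\epsilon)=\frac{\ln^2(1/\epsilon)}{8\ln2\,\ln3}+O(\ln(1/\epsilon)).$$

*Proof.* Put $z_j=x_{1j}-x_{1j}^*$. Then $\sum z_j=0$ and $f=\frac12\sum z_j^2$. For $j\le3$ put $g_j=z_j-z_4$. The relative costs of $x_{21},x_{22},x_{13}$ are $-g_1,-g_2,g_3$. With $u=x_{13}=z_3$,

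$$g_3=(4u+g_1+g_2)/3.\tag{11}$$

A free step in column $j$ replaces $z_j$ and $z_4$ by their average. It subtracts $g_j/2$ from the other two $g_i$, makes $g_j$ zero, and lowers $f$ by $g_j^2/4$. The run begins as follows.

| $k$ | $z/\delta$ | $g/\delta$ | selection |
|---|---|---|---|
| 1 | $(16,8,0,-24)$ | $(40,32,24)$ | increase $x_{21}$ |
| 2 | $(-4,8,0,-4)$ | $(0,12,4)$ | increase $x_{22}$ |
| 3 | $(-4,2,0,2)$ | $(-6,0,-2)$ | increase $x_{13}$ |
| 4 | $(-4,2,1,1)$ | $(-5,1,0)$ | |

At $k=3$ the competing rating is $6\delta\,w(20\delta)<2\delta$.

*All steps are free.* From $k=4$ on, averaging keeps every $z_j$ in $[-4\delta,2\delta]$. The basic variables then stay positive, $x_{21}$ and $x_{22}$ lie in $[6\delta,20\delta]$, and $u\le2\delta$. For $j=1,2$ the rating of column $j$ lies between $w(6\delta)|g_j|$ and $|g_j|$.

Only a retreat could be blocked. A retreat requires $g_3>0$, so the preceding step was in column 1 or 2, and one of $g_1,g_2$ is zero. Call the other $g$. Since the retreat was selected,

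$$w(6\delta)|g|\le g_3w(u).\tag{12}$$

Thus $|g|<g_3$. By (11), averaging gives the new value

$$u^+=u-g_3/2=(g_3-g)/4>0.\tag{13}$$

By induction all steps are free and $u$ remains positive. The run is therefore infinite, and $f$ strictly decreases.

*Convergence.* The decreases in $f$ tend to zero, and hence so does the largest rating. Thus $g_1,g_2\to0$, and the positive part of $g_3w(u)$ tends to zero. By (11), $u\to0$. So $x^k\to x^*$, and there are infinitely many retreats.

*The interval between retreats.* Consider a late retreat, and put $\eta=w(u)$. Equations (11)–(13) give

$$g=O(\eta u),\qquad g_3=\tfrac43u\,(1+O(\eta)),\qquad u^+=\tfrac13u\,(1+O(\eta)).\tag{14}$$

After the retreat $g_3=0$, and both $g_1$ and $g_2$ equal $-2u^+(1+O(\eta))$. The next step makes one of them zero and leaves the other equal to $-u^+(1+O(\eta))$.

Each further step in column 1 or 2 transfers the nonzero residual to the other column and multiplies it by $-\frac12$. By (11), $g_3$ meanwhile lies between $\frac23u^+$ and $2u^+$. So $x_{13}$ is not increased, and its rating is $\asymp u^+w(u^+)$. The next retreat occurs when the halving residual has fallen to this order, that is, after

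$$\log_2\bigl(1/w(u^+)\bigr)+O(1)\tag{15}$$

steps. Throughout this interval $f\asymp(u^+)^2$.

*The rate.* Let $u_j$ be the value of $u$ after the $j$th retreat. By (14), $u_{j+1}/u_j\to\frac13$, while the lengths (15) tend to infinity. Hence $e_k^{1/k}\to1$.

Now let $w(t)=t$. Then $\sum u_j<\infty$, and (14) gives $u_j\asymp3^{-j}$. By (15), the $j$th retreat occurs at iteration $\frac12j^2\log_23+O(j)$. At iteration $k$, the number of retreats so far is therefore

$$j=\sqrt{2k/\log_23}+O(1).$$

Since $e_k\asymp9^{-j}$, both formulas follow. Q.E.D.

On the same problem, from the same starting tableau, any non-cycling run with the unweighted criterion converges linearly by Theorem 3.
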